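# Undetectable Fairness Gerrymandering: The Exact Limits of Auditing and Learning Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be fair to each of several groups and still be unfair to their intersection. Suppose that we have polynomial-time auditors for some rich classes of groups, and even for some of their intersections. What can be done about the remaining combinations? Under subexponential cryptographic assumptions, including indistinguishability obfuscation, we determine the answer for every pattern of audited intersections and every Boolean combination.

Let $\mathcal E$ be the least uniform error with which the combination can be approximated by a linear function of the audited intersections. Unfairness above $\mathcal E/2$ can always be detected in polynomial time. We prove that detecting any smaller amount can require time $2^{d^{\Omega(1)}}$, where $d$ is the number of protected attributes. Likewise, the best excess error in agnostic learning is exactly $\mathcal E$, and PAC learning is always possible exactly when $\mathcal E<1/2$. The lower bounds hold against all algorithms and all output representations.

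The proof turns any finite example of gerrymandering into one that is indistinguishable from a lottery, while keeping the designated intersections efficiently auditable on every distribution and at every accuracy.

## 1 Introduction

Kearns, Neel, Roth and Wu (2018) observed that statistical fairness constraints can be *gerrymandered*: a classifier may satisfy them on each protected group and violate them where the groups meet. They proposed auditing over a rich class of subgroups, and showed that this amounts to weak agnostic learning of the class. Much of the work on multi-group fairness, including multicalibration (Hébert-Johnson et al., 2018), assumes such a learner.

A rich class has intersections of its own, so the original concern returns.

**Example 1.1.** A classifier accepts half of a population that contains $K$ groups. Each rejected person is missing from exactly one group, chosen at random. Each accepted person belongs to all $K$ groups with probability $1-1/K$, and otherwise to none. Every group then has acceptance rate exactly $1/2$. Yet the intersection of the groups has mass $(1-1/K)/2$ and acceptance rate $1$. The case $K=2$ is the example of Kearns et al.

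When the groups are listed explicitly, this is easy to discover by checking their intersection. When each comes from an exponentially large class, the intersection has to be searched for. Few samples suffice, and we have efficient search procedures for the separate classes. Can those procedures be combined?

One method is classical. By approximate inclusion–exclusion, a large violation on a complicated combination forces a noticeable violation on a simpler intersection. This method is blind to Example 1.1, where the single groups show no violation at all. For particular classes, recent algorithms do beat polynomial approximation (Diakonikolas, Kane and Ren, 2025; Alman, Patel and Servedio, 2026). We show that no general method improves on it by any constant.

### 1.1 Our Results

In short, we prove the following.

- **Every gerrymander can be made undetectable** (Theorem 4.1). Any finite example that is fair on a designated family of intersections can be realized so that the classifier looks like a coin flip. The designated intersections remain efficiently auditable on all distributions.
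- **Exact thresholds** (Theorem 3.1). For every audited family and every Boolean combination, we determine the best guarantee for auditing, for agnostic learning and for PAC learning.
- **An obfuscation theorem** (Theorem 4.3). Indistinguishability obfuscation hides a program that tests a list of guesses for correlation with a pseudorandom function, on points of the caller's choice.

Unfairness is measured as group mass times disparity, so it lies in $[0,1/4]$. If all intersections of at most $k$ groups from a class are efficiently auditable, the thresholds are as follows.

| Target | Threshold for efficient detection |
|---|---|
| Pairs, with $k=1$ | $1/8$ |
| Intersections of $k+1$ groups | $2^{-(k+2)}$ |
| Intersections of $K>k$ groups | $\exp(-\Theta(1+k^2/K))$ |
| Intersections of $K\gg k^2$ groups | $1/4-O(k^2/K)$ |

The first row says that the example of Kearns et al. is extremal. The second says that auditability at one order never implies auditability at the next. The last says that a classifier can nearly coincide with the indicator of one $O(k^2)$-way intersection and still pass every efficient audit.

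The upper bounds are standard in substance, and the contribution is the matching lower bounds. These are conditional, and they use artificial classes. They limit what follows from efficient auditability alone, and say nothing new about conjunctions or halfspaces. Auditors may be improper throughout: a certificate can be any efficiently computable subgroup. The auditors we construct are not exact optimization oracles.

### 1.2 Further Related Work

Algorithms for multi-group learning typically assume joint optimization over two classes (Globus-Harris, Kearns and Roth, 2022; Deng, Hsu and Liu, 2024). The closest negative result is by Okoroafor (2026), who shows that exact joint optimization can be NP-hard when each class is easy. Like the theorem of Blum and Rivest (1992) on two halfspaces, it leaves improper algorithms open. Huang and Juba (2026) prove cryptographic hardness of auditing a single class, homogeneous halfspaces.

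Our upper bounds combine approximate inclusion–exclusion (Linial and Nisan, 1990), the polynomial method in learning (Klivans and Servedio, 2004; Kalai et al., 2008), and boosting (Kearns, Schapire and Sellie, 1994; Kalai and Kanade, 2009). The dual objects are the indistinguishable distributions of Bogdanov et al. (2016). Such objects have been lifted to lower bounds for communication (Sherstov, 2011) and for statistical queries (Dachman-Soled et al., 2015). We lift them to lower bounds on running time, while also supplying algorithms for the audited intersections.

Several cryptographic ideas are borrowed. Pairing homomorphic encryption with a lock follows Goyal, Koppula and Waters (2017) and Wichs and Zirdelis (2017). Shifting a pseudorandom function one input at a time follows Canetti et al. (2015) and Canetti, Chen and Reyzin (2016). Holmgren, Lombardi and Rothblum (2021) use list recovery for correlation intractability. Ishai et al. (2023) use list decoding and obfuscation to hide a Hamming ball around a string of polynomial length. Our test reads an arbitrary subset of exponentially many positions, which requires the chain of filters in Section 5.

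## 2 Model and Preliminaries

An individual has protected attributes $x\in\{0,1\}^d$, unprotected attributes $x'$ and a label $y$. An auditor sees independent samples of $(x,y,D)$, where $D=D(x,x')\in\{0,1\}$ is the decision. A group is a function $g:\{0,1\}^d\to\{0,1\}$. Classes are indexed by $d$ and consist of circuits of size $\mathrm{poly}(d)$.

**Definition 2.1 (Unfairness).** The residual is $\rho=D-\mathbb E[D]$ for statistical parity, and $\rho=\mathbf 1[y=0](D-\mathbb E[D\mid y=0])$ for false positive fairness. The *unfairness* of $g$ is $|\mathbb E[\rho\, g(x)]|$.

This is the product $\alpha\beta$ of Kearns et al. In both cases $\mathbb E\rho=0$ and $\mathbb E|\rho|\le1/2$. The two notions coincide when $y\equiv0$, so our auditing results apply to both.

**Definition 2.2 (Auditing).** An algorithm *audits $\mathcal G$ at level $\gamma$ in time $T$* if the following holds for every population and classifier. Whenever some $g\in\mathcal G$ has unfairness at least $\gamma$, the algorithm outputs, in time $T$ and with probability at least $0.9$, a circuit on $x$ with unfairness at least $1/T$. The class is *efficiently auditable* if one algorithm does this for all $\gamma$ with $T=\mathrm{poly}(d,1/\gamma)$.

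A *correlation finder* is defined in the same way, except that it receives samples from an arbitrary distribution of pairs $(x,\rho)$ with $\rho\in[-1,1]$. The next lemma is essentially the equivalence of Kearns et al., and is proved in Appendix A.

**Lemma 2.3.** *A class is efficiently auditable if and only if it has a correlation finder running in time $\mathrm{poly}(d,1/\gamma)$.*

Learners are also distribution-free, output circuits on $x$, and succeed with probability at least $0.9$. We write OPT for the least error of a function in the class.

**Intersections.** Fix a constant $K$ and a family $\Delta$ of nonempty subsets of $[K]$. For classes $\mathcal G_1,\dots,\mathcal G_K$ and $\varphi:\{0,1\}^K\to\{0,1\}$, put
$$\mathcal G_\Delta=\Big\{\prod_{j\in S}g_j: S\in\Delta,\ g_j\in\mathcal G_j\Big\},\qquad \varphi(\mathcal G)=\{\varphi(g_1,\dots,g_K):g_j\in\mathcal G_j\}.$$
Let $\mathcal V_\Delta$ be the span of the constant $1$ and the monomials $u_S=\prod_{j\in S}u_j$ for $S\in\Delta$. Define
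$$\mathcal E_\Delta(\varphi)=\min_{p\in\mathcal V_\Delta}\ \max_{u\in\{0,1\}^K}|\varphi(u)-p(u)|.$$
This is at most $1/2$. It is less than $1/2$ exactly when $2\varphi-1$ is the sign of a nowhere-zero member of $\mathcal V_\Delta$.

**Definition 2.4 (Gerrymander).** A *$\Delta$-gerrymander of size $M$* is a pair $\tau=(\tau_0,\tau_1)$ of maps $\mathbb Z_M\to\{0,1\}^K$ with $\sum_\xi\tau_0(\xi)_S=\sum_\xi\tau_1(\xi)_S$ for every $S\in\Delta$. Its *law* is the distribution of $(\tau_b(\xi),b)$ for uniform $b\in\{0,1\}$ and $\xi\in\mathbb Z_M$.

Thus $\tau$ lists the memberships of $M$ rejected and $M$ accepted people, and is exactly fair on each audited intersection.

**Assumption 2.5.** The following exist with subexponential security against circuits.

1. A perfectly correct indistinguishability obfuscator $i\mathcal O$. Its outputs on equivalent circuits of the same size are indistinguishable.
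2. Perfectly correct, public-key, leveled fully homomorphic encryption. Key sizes, ciphertext sizes per bit and decryption time are polynomial in the security parameter and a depth bound. Circuits of any size within that depth can be evaluated.
3. Injective one-way functions.

See Jain, Lin and Sahai (2021) for the first item, and Gentry, Sahai and Waters (2013) for the second. We use two standard consequences of the third.

- *Puncturable pseudorandom functions* (PRFs). A key can be punctured at a point $v$ so that it evaluates the function elsewhere, while the value at $v$ remains pseudorandom (see Sahai and Waters, 2014).
- *Tags.* There is an efficient injective map $\mathrm{Tag}$ on $\{0,1\}^\kappa$, and a distribution of *fake tags* outside its image, that cannot be distinguished from the tag of a uniform string. For an injective one-way $f$, take $\mathrm{Tag}(a,r)=(f(a),r,\langle a,r\rangle)$ and flip the last bit to fake it (Goldreich and Levin, 1989).

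Our size parameter is a sufficiently large integer $L$. Taking key lengths polynomial in $L$, we may assume that circuits of size $2^{4L}$ have advantage at most $2^{-4L}$ against each primitive.

We also use list decoding.

**Theorem 2.6 (Guruswami and Sudan, 1999).** *Given $n$ points in $\mathbb F_q^2$, all polynomials of degree at most $\kappa$ whose graphs contain more than $\sqrt{\kappa n}$ of them can be listed in deterministic time $\mathrm{poly}(n,q)$.*

## 3 Equivalence of Auditing and Polynomial Approximation

**Theorem 3.1.** *Fix $K$ and $\Delta$, and write $\mathcal E=\mathcal E_\Delta(\varphi)$.*

*(a) Let $\mathcal G_1,\dots,\mathcal G_K$ be any classes for which $\mathcal G_\Delta$ is efficiently auditable. For every $\varphi$ and $\varepsilon>0$, in time $\mathrm{poly}(d,1/\varepsilon)$ one can:*

1. *audit $\varphi(\mathcal G)$ at level $\mathcal E/2+\varepsilon$;*
2. *agnostically learn $\varphi(\mathcal G)$ to error $\mathrm{OPT}+\mathcal E+\varepsilon$;*
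3. *PAC learn $\varphi(\mathcal G)$ to error $\varepsilon$, if $\mathcal E<1/2$.*

*(b) Under Assumption 2.5, there are $c>0$ and classes for which $\mathcal G_\Delta$ is efficiently auditable and the following holds. For every $\varphi$ and every constant $0<\varepsilon<\mathcal E/2$, no algorithm running in time $2^{d^c}$ can:*

1. *audit $\varphi(\mathcal G)$ at level $\mathcal E/2-\varepsilon$;*
2. *agnostically learn $\varphi(\mathcal G)$ to error $\mathrm{OPT}+\mathcal E-\varepsilon$;*
3. *PAC learn $\varphi(\mathcal G)$ to error $1/2-\varepsilon$, if $\mathcal E=1/2$.*

### 3.1 Above the Threshold

We use the boosting method of Kalai and Kanade (2009) in the following form, proved in Appendix A.

**Lemma 3.2.** *Let $\mathcal A$ be efficiently auditable. From samples $(x,y)$ with $y\in\{\pm1\}$, one can find in time $\mathrm{poly}(d,1/\varepsilon)$ a $\pm1$-valued hypothesis $h$ and weights $\lambda(x,y)\in[0,1]$ such that $\lambda=1$ whenever $h(x)\ne y$, and $|\mathbb E[\lambda y f]|\le\varepsilon$ for every $f\in\mathcal A\cup\{1,h\}$.*

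*Proof of Theorem 3.1(a).* Let $p\in\mathcal V_\Delta$ attain $\mathcal E$. Its coefficients are constants. Fix $g=(g_1,\dots,g_K)$.

Since $\mathbb E|\rho|\le1/2$, the numbers $\mathbb E[\rho\,\varphi(g)]$ and $\mathbb E[\rho\,p(g)]$ differ by at most $\mathcal E/2$. Also $\mathbb E\rho=0$. So if $\varphi(g)$ has unfairness at least $\mathcal E/2+\varepsilon$, some member of $\mathcal G_\Delta$ has unfairness $\Omega(\varepsilon)$, and the given auditor finds a certificate.

For learning, use $\pm1$ labels and apply Lemma 3.2 to $\mathcal G_\Delta$. Put $f=2\varphi(g)-1$ and $\tilde f=2p(g)-1$. Then $|f-\tilde f|\le2\mathcal E$ and $|\mathbb E[\lambda y\tilde f]|=O(\varepsilon)$. Pointwise, $y(f-h)\le\lambda y(f-h)$, because either $\lambda=1$ or the left side is nonpositive. Hence
$$\mathrm{err}(h)-\mathrm{err}(f)=\tfrac12\mathbb E[y(f-h)]\le\mathcal E+O(\varepsilon).$$
If $y=f$, then $y\tilde f\ge1-2\mathcal E$, so $(1-2\mathcal E)\,\mathrm{err}(h)\le\mathbb E[\lambda y\tilde f]=O(\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. ∎

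### 3.2 Below the Threshold

Part (b) follows from Theorem 4.1 below and duality.

*Proof of Theorem 3.1(b).* Linear programming duality gives
$$\mathcal E=\max\Big\{\sum_u\mu(u)\varphi(u):\ \|\mu\|_1\le1,\ \mu\perp\mathcal V_\Delta\Big\},$$
with a rational maximizer. When $\mathcal E>0$, the maximizer has norm $1$ and sum $0$. It therefore equals $(\nu_1-\nu_0)/2$ for rational probability distributions $\nu_0,\nu_1$. These agree on each audited monomial, and $\mathbb E_{\nu_1}\varphi-\mathbb E_{\nu_0}\varphi=2\mathcal E$.

Let $M\ge2$ be a common denominator for these distributions, over the finitely many $\varphi$. Each pair is then a $\Delta$-gerrymander of size $M$. Take the classes of Theorem 4.1, and choose $c$ so that $d^c=o(L)$.

With probability $1-o(1)$ over the planted population, $\varphi(g)$ has unfairness $\mathcal E/2-o(1)$ and predicts $D$ with error $1/2-\mathcal E+o(1)$. If $\mathcal E=1/2$, it equals $D$ everywhere on the support. In the lottery, every function of $x$ has unfairness $0$ and predicts $D$ with error $1/2$.

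Given an algorithm for any of the three tasks, run it, using $D$ as the label in the learning tasks. Then estimate the unfairness or error of its output on $2^{O(d^c)}$ fresh samples. This distinguishes the planted population from the lottery with constant advantage in size $2^{o(L)}$, contradicting Theorem 4.1. ∎

### 3.3 Consequences for Intersectional Fairness

To obtain the table in Section 1.1, let $\Delta$ contain all nonempty sets of size at most $k$, and let $\varphi$ be AND. A single class suffices, namely $\bigcup_j\mathcal G_j$, because distinct members of each $\mathcal G_j$ constructed below are disjoint.

For $K=k+1$, the orthogonal complement of $\mathcal V_\Delta$ is spanned by parity, so $\mathcal E=2^{-(k+1)}$. The third row restates that AND has $\varepsilon$-approximate degree $\Theta(\sqrt{K\log(1/\varepsilon)})$ for $2^{-K}\le\varepsilon\le1/3$ (Buhrman et al., 1999). The last is the standard bound $\mathcal E\ge1/2-O(k^2/K)$ from symmetrization and Markov's inequality (Nisan and Szegedy, 1994).

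A learner also cannot prevent these violations without losing accuracy where no violation exists.

**Corollary 3.3.** *Take the classes of Theorem 3.1(b). Suppose that a learner runs in time $2^{d^c}$ and, on every population, outputs with probability at least $0.9$ a classifier whose statistical parity unfairness on $\varphi(\mathcal G)$ is at most $\mathcal E/2-\varepsilon$. Then on some population where $D=x'$ is perfectly fair and perfectly accurate, its error is at least $\varepsilon/2$ with probability at least $0.8$.*

*Proof.* Set $y=x'$ in Theorem 4.1. For any classifier $D'$ and group $f$, we have $|\mathrm{Cov}(f,D')-\mathrm{Cov}(f,y)|\le\Pr[D'\ne y]$. So a fair output on the planted population has error at least $\varepsilon-o(1)$. Error can be estimated from samples, so the conclusion transfers to the lottery. ∎

## 4 Making a Gerrymander Undetectable

**Theorem 4.1.** *Fix $K$, $\Delta$ and $M\ge2$. Under Assumption 2.5 there are classes $\mathcal G_1,\dots,\mathcal G_K$, with a parameter $L=d^{\Omega(1)}$, such that $\mathcal G_\Delta$ is efficiently auditable.*

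*Moreover, for every $\Delta$-gerrymander $\tau$ of size $M$, one can efficiently generate groups $g_j\in\mathcal G_j$ and a samplable "planted" population on which the classifier $D(x,x')=x'$ has the following properties.*

1. *The distribution of $(g_1,\dots,g_K,D)$ is supported within the law of $\tau$. With probability $1-2^{-\Omega(L)}$, it is within total variation distance $2^{-\Omega(L)}$ of that law.*
2. *Let the "lottery" be the same population with $x'$ replaced by an independent fair coin. No circuit of size $2^{L/4}$ distinguishes samples of the two with advantage more than $2^{-L/4}$, over the generation and the samples.*

**Overview of the construction.** The protected attributes will contain programs that reveal information about the groups to anyone holding data correlated with an audited intersection.

- **Step 1: Hidden types.** Each person has a pseudorandom decision $b$ and a hidden type $\xi$, and has memberships $\tau_b(\xi)$. The decisions carry no information about the types. Because $\tau$ is fair, data correlated with an audited intersection are either biased overall or do carry such information.
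- **Step 2: Locks.** A lock releases a secret on receiving a short list of guesses that correlate with a PRF. Section 5 shows that an obfuscated lock is indistinguishable from one that never opens.
- **Step 3: Arbitrarily weak signals.** A lock has fixed size, but the auditor must handle every $\gamma>0$. We write each type as a sum of masks along a path in a binary tree. At some level of the tree, a weak correlation can be condensed into a short list of strong guesses.
- **Step 4: Condensing under encryption.** Condensing at one level requires the masks at deeper levels, so the auditor does it homomorphically. The secrets are nested, which allows the security proof to remove them from the root down.

### 4.1 Locks and Groups

**Definition 4.2 (Lock).** A *complaint* is a list $(v_1,b_1),\dots,(v_m,b_m)$ with distinct $v_i\in\{0,1\}^L$ and $b_i\in\mathbb Z_M$. It is *valid* for $s:\{0,1\}^L\to\mathbb Z_M$ if
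$$\#\{i:s(v_i)=b_i\}\le\Big(1-\frac1{2L}\Big)\frac mM .$$
For a circuit $U$ and a string $\sigma$, the circuit $\mathrm{Lock}[s,U,\sigma]$ applies $U$ to its input. It outputs $\sigma$ if the result is a valid complaint, and $\bot$ otherwise.

A valid complaint thus avoids $s$ more often than chance would.

**Theorem 4.3.** *There is $m=\mathrm{poly}(L)$ with the following property. Fix any $U$ and $\sigma$ of polynomial size, and let $s$ be a random puncturable PRF. After padding to a suitable polynomial size, $i\mathcal O(\mathrm{Lock}[s,U,\sigma])$ and $i\mathcal O(\bot)$ cannot be distinguished with advantage more than $2^{-2L}$ by circuits of size $2^{3L}$.*

The proof is in Section 5. The value of $m$ does not depend on $U$ or $\sigma$, and satisfies $m\ge L^3$.

**Keys.** Draw independent puncturable PRFs $s_0,\dots,s_{L-1}:\{0,1\}^L\to\mathbb Z_M$ and a PRF $R:\{0,1\}^L\to\{0,1\}$. Shorter inputs are padded with zeros. For $0\le t\le L$, let $\sigma_t$ be the tuple of keys of $s_t,\dots,s_{L-1},R$. Define
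$$\omega_t(z)=\sum_{i=t}^{L-1}z_{i+1}\,s_i(z_1\cdots z_i)\in\mathbb Z_M,\qquad z\in\{0,1\}^L .$$
Both $\omega_t$ and $R$ can be computed from $\sigma_t$. The type of $z$ is $\omega_0(z)$.

**Public string.** Draw independent encryption keys $(pk_t,sk_t)$ for $0\le t\le L$, with a depth bound $\mathrm{poly}(L)$ specified in Section 4.4. Let $\pi$ consist of all the public keys together with
$$ct_t=\mathrm{Enc}_{pk_t}(\sigma_t)\quad(0\le t\le L),\qquad P_t=i\mathcal O\big(\mathrm{Lock}[s_t,\mathrm{Dec}_{sk_{t+1}},\sigma_{t+1}]\big)\quad(0\le t<L).$$
Call $\pi$ *honest* if this procedure can produce it. By perfect correctness, an honest $\pi$ determines $\sigma_0$ through $(pk_0,ct_0)$.

**Groups.** A protected vector is a triple $x=(\tau,\pi,z)$, of length $\mathrm{poly}(L)$. For a given $d$, we take the largest $L$ that fits and pad with zeros. The vectors with fixed $(\tau,\pi)$ form a *slice*. For each $\Delta$-gerrymander $\tau$ of size $M$ and each honest $\pi$, the class $\mathcal G_j$ contains the group
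$$g_j^{\tau,\pi}=\big\{(\tau,\pi,z):\ \tau_{R(z)}(\omega_0(z))_j=1\big\}.$$

**Planted population.** Given $\tau$, generate $\pi$ and let $g_j=g_j^{\tau,\pi}$. An individual has $x=(\tau,\pi,z)$ with $z$ uniform, $x'=R(z)$, and $y=0$.

### 4.2 The Planted Population

*Proof of properties 1 and 2.* The claim about the support holds by construction.

Suppose first that the $s_i$ and $R$ are truly random. Distinct nonzero $z,z'$ involve distinct nonempty sets of mask values, each with coefficient $1$. So the pairs $(R(z),\omega_0(z))$ for $z\ne0$ are uniform and pairwise independent. By Chebyshev's inequality, their empirical distribution is within $O(2^{-L/4})$ of uniform, except with probability $O(2^{-L/2})$. This event can be checked in size $2^L\mathrm{poly}(L)$, so it holds for PRFs with essentially the same probability. This proves property 1.

For property 2, we remove the secrets in order. The key $sk_0$ is never used, so we may replace $ct_0$ by an encryption of zeros.

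Suppose that $ct_0,\dots,ct_t$ and $P_0,\dots,P_{t-1}$ have been replaced. The samples $(z,R(z))$ do not involve the masks, so $s_t$ now occurs only in $P_t$. Fix everything else, and use Theorem 4.3 to replace $P_t$ by $i\mathcal O(\bot)$. Now $sk_{t+1}$ is unused, so we may replace $ct_{t+1}$ by an encryption of zeros.

At the end, $\pi$ is independent of $R$, and we replace $R$ by a random function. Among $2^{L/4}$ samples, the values of $z$ are distinct except with probability $2^{-L/2}$. The decisions can therefore be replaced by independent coins. Finally, restore $\pi$ by reversing the earlier steps. The total advantage is at most $O(L2^{-2L})+2^{-L/2}\le2^{-L/4}$. ∎

### 4.3 From a Weak Correlation to a Short Complaint

For $B\in\mathbb R^{\mathbb Z_M}$, let $B^{\xi}$ be its cyclic shift, $B^\xi_a=B_{a-\xi}$. Norms are Euclidean. Suppose that each node $v$ of the binary tree of depth $L$ carries a vector $W(v)\in\mathbb R^{\mathbb Z_M}$ with coordinate sum zero, and that
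$$W(v)=W(v0)+W(v1)^{s(v)},\qquad \sum_{|z|=L}\|W(z)\|\le N,\qquad \|W(\text{root})\|\ge\Gamma\ge100Lm^2. \tag{1}$$
Here $s(v)\in\mathbb Z_M$ is arbitrary. Put $\theta=\lfloor\Gamma/(100Lm^2)\rfloor$ and
$$\psi(A)=\begin{cases}\|A\|^2&\text{if }\|A\|\le\theta,\\ 2\theta\|A\|-\theta^2&\text{otherwise.}\end{cases}$$
For an internal node $v$ with $A=W(v0)$ and $B=W(v1)$, define
$$\iota_v(\xi)=\psi(A+B^\xi)-\psi(A)-\psi(B),\qquad a_v=\max\{0,\max_\xi\iota_v(\xi)\}.$$

A *guess at level $t$* is drawn in two stages. Choose a node $v$ of depth $t$ with probability proportional to $a_v$. Then choose $\xi$ with probability proportional to $a_v-\iota_v(\xi)$. This uses only the vectors at depth $t+1$.

**Lemma 4.4.** *Call a node heavy if $\|W(v)\|\ge\theta\Gamma/(6N)$. Under (1), either some leaf is heavy, or there is $t<L$ such that:*

1. *some node of depth $t+1$ is heavy;*
2. *a guess at level $t$ chooses each node with probability at most $1/(8m^2)$;*
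3. *a guess $(v,\xi)$ at level $t$ has $\xi=s(v)$ with probability at most $(1-1/L)/M$.*

*Proof.* As a function of the squared norm, $\psi$ is increasing, concave and zero at zero, and hence subadditive. The shifts of $B$ average to zero, so the average of $\|A+B^\xi\|^2$ is $\|A\|^2+\|B\|^2$. Jensen's inequality and subadditivity give
$$\sum_\xi\iota_v(\xi)\le0. \tag{2}$$
Next, $\|A+B^\xi\|^2\le2\|A\|^2+2\|B\|^2$, and $2\theta\|A\|-\theta^2\le\psi(A)\le2\theta\|A\|$ for all $A$. These give, respectively,
$$a_v\le\psi(A)+\psi(B)\qquad\text{and}\qquad a_v\le2\theta^2. \tag{3}$$

Let $\Psi_t=\sum_{|v|=t}\psi(W(v))$, so that $\Psi_0\ge\theta\Gamma$. The norms at any depth sum to at most $N$, and $\psi(A)\le\|A\|^2$. Hence any depth with $\Psi_t\ge\theta\Gamma/6$ contains a heavy node.

If $\Psi_t\le(1+1/L)\Psi_{t+1}$ for all $t$, then $\Psi_L\ge\theta\Gamma/e$, and a leaf is heavy. Otherwise take the first $t$ at which this inequality fails. Then $\Psi_t\ge\theta\Gamma/e$. Write $\Sigma=\sum_{|v|=t}a_v$. By (3),
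$$\Psi_{t+1}/L<\Psi_t-\Psi_{t+1}=\sum_{|v|=t}\iota_v(s(v))\le\Sigma\le\Psi_{t+1}.$$
So $\Psi_{t+1}\ge\Psi_t/2\ge\theta\Gamma/6$, which proves item 1. Each node has probability at most $2\theta^2/\Sigma\le12L\theta/\Gamma\le1/(8m^2)$, which proves item 2.

By (2), $\sum_\xi(a_v-\iota_v(\xi))\ge Ma_v$. The probability in item 3 is therefore at most
$$\sum_{|v|=t}\frac{a_v-\iota_v(s(v))}{M\Sigma}=\frac1M\Big(1-\frac{\Psi_t-\Psi_{t+1}}{\Sigma}\Big)\le\frac{1-1/L}{M}.\qquad∎$$

### 4.4 The Auditing Algorithm

By Lemma 2.3, it remains to give a correlation finder for $\mathcal G_\Delta$. Draw $N=\mathrm{poly}(L)/\gamma^4$ samples, and round each $\rho$ randomly to $\pm1$, preserving its mean. For a set $C$, let $w(C)$ be the sum of the rounded values of the samples in $C$.

Within an honest slice, define for $|v|=t$, $b\in\{0,1\}$ and $\xi\in\mathbb Z_M$ the *cell*
$$C(v,b,\xi)=\{z:\ z\text{ extends }v,\ R(z)=b,\ \omega_t(z)=\xi\}.$$
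Let $W_b(v)$ be the vector $(w(C(v,b,\xi)))_\xi$ with its mean coordinate subtracted. By the definition of $\omega_t$,
$$W_b(v)=W_b(v0)+W_b(v1)^{s_t(v)}.$$
At a leaf, $\|W_b(z)\|\le|w(\{z\})|$. Set $\Gamma=\gamma N/(8M)$, taking $N$ large enough that $\Gamma\ge100Lm^2$.

Let $\mathrm{Complain}_{t,b}$ be the following circuit, with the slice's samples and fresh random coins hardwired. On input $\sigma_{t+1}$, it computes $W_b$ at the nodes of depth $t+1$ that meet the sample. It then outputs $m$ independent guesses at level $t$.

If $\gamma\ge2^{-L}$, then $N=2^{O(L)}$. The PRF evaluations run in parallel, and the sampling uses prefix sums and comparisons. The circuit therefore has size $\mathrm{poly}(N,L)$, and depth bounded by a polynomial in $L$ that does not depend on $\gamma$. This is the depth bound used for the encryption keys. At the level given by Lemma 4.4 we have $\Sigma\ge1$, so computing with $\mathrm{poly}(L)$ bits of precision changes the output distribution by $o(1)$.

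> **Algorithm 1: Correlation finder for $\mathcal G_\Delta$**
>
> 1. Start a list of candidates with each sampled point and each slice that meets the sample.
> 2. If $\gamma\ge2^{-L}$, then for each such slice, each $t<L$ and each $b$:
>    - Evaluate $\mathrm{Complain}_{t,b}$ homomorphically on $ct_{t+1}$, and run $P_t$ on the result.
>    - If $P_t$ returns a string, read it as $\sigma_{t+1}$. Add to the list all cells of depth $t+1$ that meet the sample.
> 3. Return the candidate with the largest absolute correlation on a fresh sample.

Each operation is cut off at its honest running time. Dishonest slices can therefore only contribute extra candidates, and the total time is $\mathrm{poly}(d,1/\gamma)$.

*Proof that $\mathcal G_\Delta$ is efficiently auditable.* Suppose that $g\in\mathcal G_\Delta$ has $|\mathbb E[\rho g]|\ge\gamma$. Since $g$ is nonempty, its factors all lie in one honest slice $X$, and they share the same keys.

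If $\gamma<2^{-L}$, then some point of $X$ has absolute correlation at least $\gamma2^{-L}\ge\gamma^2$. It is sampled with high probability, and is a suitable candidate. So assume that $\gamma\ge2^{-L}$.

The group $g$, the slice $X$, and the points and cells of $X$ form a fixed family of $2^{O(L)}$ sets. By Hoeffding's inequality, with probability $1-o(1)$ all their empirical correlations are accurate to within $\gamma^2/(Lm)^2$. In particular, $|w(g)|\ge\gamma N/2$.

Let $S\in\Delta$ index the factors of $g$, and let $I_b=\{\xi:\tau_b(\xi)_S=1\}$. Since $\tau$ is a $\Delta$-gerrymander, $|I_0|=|I_1|$. Thus
$$w(g)=\frac{|I_0|}M\,w(X)+\sum_{b\in\{0,1\}}\ \sum_{\xi\in I_b}W_b(\text{root})_\xi .$$
If $|w(X)|\ge\gamma N/4$, then $X$ is a suitable candidate. Otherwise $\|W_b(\text{root})\|\ge\Gamma$ for some $b$, and Lemma 4.4 applies.

If a leaf is heavy, it is already a candidate. If not, take the level $t$ given by the lemma. By item 2, the $m$ guessed nodes are distinct except with probability $1/16$. By item 3 and Hoeffding's inequality, the number of agreements with $s_t$ meets the bound in Definition 4.2 except with probability $o(1)$. When both hold, $P_t$ returns $\sigma_{t+1}$, and the cells of the heavy node at depth $t+1$ become candidates.

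In either case, some candidate $C$ in the fixed family has
$$\frac{|w(C)|}N\ge\frac{\theta\Gamma}{6\sqrt M\,N^2}=\Omega\Big(\frac{\gamma^2}{Lm^2}\Big).$$
Its true correlation is of at least the same order, and step 3 finds a candidate at least half as good. The success probability is $15/16-o(1)$. This completes the proof of Theorem 4.1. ∎

## 5 Obfuscating the Lock

A lock has many accepting inputs, so the definition of $i\mathcal O$ does not directly hide it. The plan is to embed a secret in $s$ that can be decoded from any valid complaint. The program then needs only a tag of the secret, and the tag can be faked.

The difficulty is that a complaint may use only positions that reveal little about the secret. We design the embedding so that any such set of positions reveals one of several other secrets. These sets can then be filtered out undetectably. The filters appear only in the proof, and the real lock accepts every valid complaint.

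### 5.1 A Chain of Hash Functions

Set
$$\beta=\frac1{4LM^2},\qquad J=\frac{2L}{\beta^2},\qquad \eta=\frac{\beta}{3J},\qquad \ell=\frac{2L}{\eta^2}.$$
Let $q$ be the least power of two greater than $\kappa\ell/\eta^2$, where $\kappa$ is the input length of Tag. Put $m_0=q/\eta^2$ and $m=qm_0/\eta$. All of these parameters and their reciprocals are polynomially bounded in $L$.

For a finite set $Z$ and a function $h$ with range $Y$, define
$$\mathrm{dev}(Z,h)=\max_{A\subseteq Y}\Big||Z\cap h^{-1}(A)|-|Z|\frac{|A|}{|Y|}\Big|.$$
This is at most $|Z|$, and is subadditive over disjoint unions. If $h$ has independent uniform values on $Z$, $|Y|\le q$ and $|Z|\ge q/\alpha^2$, then Hoeffding's inequality gives
$$\Pr[\mathrm{dev}(Z,h)\ge\alpha|Z|]\le2^qe^{-2\alpha^2|Z|}\le e^{-\alpha^2|Z|}. \tag{4}$$

Draw independent functions $T_0,\dots,T_J$ on $\{0,1\}^L\times\mathbb F_q$ from $m\ell$-wise independent families of polynomial-size circuits. The range of $T_0$ is $\mathbb Z_M$, obtained by combining one family for each prime factor of $M$, counted with multiplicity. The others have range $\mathbb F_q$.

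Draw uniform $p_0,\dots,p_{J-1}\in\{0,1\}^\kappa$, and read each as the coefficient vector of a polynomial over $\mathbb F_q$. Define
$$h_J(v)=T_J(v,0),\qquad h_j(v)=T_j\big(v,\ p_j(h_{j+1}(v))\big)\quad(0\le j<J).$$

For $j<J$ and $|Z|\le m$, the decoder $\mathrm{List}_j(Z)$ works as follows.

1. Split $Z$ into the fibers $Z_a=Z\cap h_{j+1}^{-1}(a)$, for $a\in\mathbb F_q$.
2. If $|Z_a|\ge m_0$, let $U_a$ contain those $u\in\mathbb F_q$ with $\mathrm{dev}(Z_a,T_j(\cdot,u))\ge\eta|Z_a|$, keeping only the first $\ell$. Otherwise let $U_a$ be empty.
3. Output every $p\in\{0,1\}^\kappa$ with $p(a)\in U_a$ for at least $\eta q$ values of $a$.

Since $\eta q>\sqrt{\kappa q\ell}$, Theorem 2.6 shows that this takes polynomial time. The decoder uses the functions $T_i$ and the secrets $p_{j+1},\dots,p_{J-1}$. It does not use $p_0,\dots,p_j$.

**Lemma 5.1.** *Except with probability $2^{-4L}$, the following holds for all $Z'\subseteq Z\subseteq\{0,1\}^L$ with $|Z|=m$. If $\mathrm{dev}(Z',h_0)\ge2\beta m$, then either $p_0\in\mathrm{List}_0(Z')$, or $p_j\in\mathrm{List}_j(Z)$ for some $1\le j<J$.*

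*Proof.* We first establish two events.

(i) *Every $Z$ of size $m$ has $\mathrm{dev}(Z,h_j)<\beta m$ for some $1\le j\le J$.* Exposing $T_J,\dots,T_1$ in that order shows that the values of $h_J,\dots,h_1$ on $Z$ are independent and uniform. By (4) and a union bound, (i) fails with probability at most $2^{Lm}e^{-\beta^2mJ}\le2^{-Lm}$.

(ii) *The decoders never discard a value in step 2.* For fixed $j$ and size $n\in[m_0,m]$, take a union bound over all sets of $n$ points and all choices of $\ell$ values $u$. By (4), the failure probability is at most $2^{Ln}2^qe^{-\eta^2n\ell}\le2^{-Ln}$. Summing over $j$ and $n$ gives at most $2J2^{-Lm_0}$.

Assume both events. We claim that for every $Z''\subseteq Z$ and $j<J$,
$$p_j\notin\mathrm{List}_j(Z'')\quad\Longrightarrow\quad\mathrm{dev}(Z'',h_j)\le\mathrm{dev}(Z,h_{j+1})+3\eta m. \tag{5}$$
Let $A=\{a:p_j(a)\in U_a\}$, so that $|A|<\eta q$. On the fiber $Z''_a$ we have $h_j=T_j(\cdot,p_j(a))$. Bound the deviation fiber by fiber.

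- The fibers with $a\in A$ contain at most $|Z\cap h_{j+1}^{-1}(A)|\le\mathrm{dev}(Z,h_{j+1})+\eta m$ points.
- The fibers smaller than $m_0$ contain at most $qm_0=\eta m$ points.
- By (ii), each remaining fiber has deviation below $\eta|Z''_a|$. These contribute at most $\eta m$.

This proves (5).

Now suppose that neither alternative of the lemma holds. Start at the index given by (i). Apply (5) with $Z''=Z$ down to $j=1$, and then with $Z''=Z'$ at $j=0$. The result is $\mathrm{dev}(Z',h_0)<\beta m+3J\eta m=2\beta m$, a contradiction. ∎

### 5.2 Removing the Secret

*Proof of Theorem 4.3.* Pad all the circuits below to a common size. Each begins by applying $U$, and outputs $\bot$ unless the result is a complaint. Let $Z=\{v_1,\dots,v_m\}$ be the complaint's set of points.

*Step 1: Insert the filters.* For $j=J-1,\dots,1$, in that order, add the instruction

> output $\bot$ if $\mathrm{List}_j(Z)$ contains a string whose tag is $Y_j$.

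First take $Y_j$ to be a fake tag. The instruction never fires, so adding it is undetectable by the security of $i\mathcal O$. Then replace $Y_j$ by $\mathrm{Tag}(p_j)$. The instructions added so far use only secrets of larger index, so $p_j$ occurs nowhere else. This replacement is therefore undetectable too.

*Step 2: Replace $s$ by $s+h_0$.* Fix everything except the key of $s$. Move through the $2^L$ inputs in order, using a circuit that adds $h_0$ on all inputs before the current input $v$.

To advance past $v$, puncture the key at $v$ and hardwire $s(v)$, which preserves the function. Replace the hardwired value by a uniform one. Adding $h_0(v)$ leaves its distribution unchanged. Then undo the first two changes. This costs advantage at most $4\cdot2^{-4L}$ for each $v$.

*Step 3: Compute $p_0$ from the input.* For $e\in\mathbb Z_M$, put $Z^e=\{v_i:b_i-s(v_i)=e\}$. The number of agreements of the complaint with $s+h_0$ is
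$$\sum_e|Z^e\cap h_0^{-1}(e)|\ \ge\ \frac mM-\sum_e\mathrm{dev}(Z^e,h_0).$$
So if the complaint is valid for $s+h_0$, some $e$ has $\mathrm{dev}(Z^e,h_0)\ge m/(2LM^2)=2\beta m$. If the complaint also passes the filters, Lemma 5.1 gives $p_0\in\mathrm{List}_0(Z^e)$.

Change the circuit so that it stores $Y_0=\mathrm{Tag}(p_0)$ in place of $p_0$. After the filters, it searches the lists $\mathrm{List}_0(Z^e)$ for a string with tag $Y_0$. If there is none, it outputs $\bot$. Otherwise it uses that string as $p_0$ and tests validity as before.

Since Tag is injective, the two circuits are equivalent whenever the conclusion of Lemma 5.1 holds. The change is therefore undetectable.

*Step 4: Fake the last tag.* The circuit now depends on $p_0$ only through $Y_0$. Replace $Y_0$ by a fake tag. The circuit then outputs $\bot$ on every input, so we may replace its obfuscation by $i\mathcal O(\bot)$.

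There are $O(J+2^L)$ changes, each costing at most $2^{-4L}$, and each reduction has polynomial overhead. The total advantage is at most $2^{-2L}$. ∎

## A Missing Proofs in Sections 2 and 3

Success probabilities can be amplified by repeating an algorithm and testing its outputs on fresh samples.

*Proof of Lemma 2.3.* Suppose that we have a correlation finder. With $\mathrm{poly}(1/\zeta)$ samples, we can estimate the base rate well enough that the resulting residual is within $\zeta$ of $\rho$ in $L_1$. For false positives, any estimate works if $\Pr[y=0]\le\zeta$. Run the finder on this residual at level $\gamma/2$, with $\zeta$ small compared with $\gamma$ and with the finder's guarantee. Its output is a certificate.

Conversely, suppose that we have an auditor, and samples $(x,\rho)$ with $|\mathbb E[\rho g]|\ge\gamma$. Set $y=0$, and let $D$ be a random bit with mean $(1+\rho)/2$. The unfairness of a group $f$ is then $\frac12|\mathbb E[\rho f]-\mathbb E\rho\,\mathbb Ef|$.

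Let $T$ be the auditor's time at level $\gamma/4$, and put $\zeta=\min(\gamma/2,1/T)$. If $|\mathbb E\rho|\ge\zeta$, the constant circuit $1$ is a suitable output. Otherwise $g$ has unfairness at least $\gamma/4$, and the auditor returns $f$ with $|\mathbb E[\rho f]|\ge2/T-\zeta\ge1/T$. Test both and return the better. ∎

*Proof of Lemma 3.2.* Maintain a real-valued function $F$, initially zero. Put $h=\mathrm{sign}(F)$, with $\mathrm{sign}(0)=1$, and $\lambda=r(yF)$, where $r(a)=\min(1,\max(0,1-a))$. Then $\lambda=1$ whenever $h\ne y$.

The function $\Lambda(a)=\int_a^\infty r$ is nonnegative, has a $1$-Lipschitz derivative, and satisfies $\Lambda(0)=1/2$.

In each round, run the finder at level $\varepsilon$ with $\rho=\lambda y$. Estimate $\mathbb E[\lambda yf]$ for its output $f$, and also for $f=1$ and $f=h$. If the conclusion of the lemma fails, one of these has magnitude at least some fixed $\zeta=1/\mathrm{poly}(d,1/\varepsilon)$.

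Use estimates accurate to $\zeta/4$, and stop if all three have magnitude below $3\zeta/4$. Otherwise we have found $f$ with $|\mathbb E[\lambda yf]|\ge\zeta/2$. Adding $\pm\zeta f/2$ to $F$, with the sign of the correlation, lowers $\mathbb E\Lambda(yF)$ by at least $\zeta^2/4-\zeta^2/8=\zeta^2/8$. So there are at most $4/\zeta^2$ updates, and each adds polynomially many gates to the circuit for $F$. ∎
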